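# Minimax Selection Thresholds for High-Dimensional Regression with Long-Memory and Heteroscedastic Errors under Sparse Riesz Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the nonzero coefficients may be if the relevant variables are to be identified in a sparse regression whose error is a stationary series multiplied by a log-linear dispersion function. The covariates obey a sparse Riesz condition and may be arbitrarily persistent. For the regression function and Gaussian errors, we bound the minimax risk and selection threshold over such designs in terms of the eigenvalues of an arbitrary error covariance. We then obtain their exact orders for linear errors with memory parameter $d\in(0,1/2)$, when the innovations and the scale have more than $1/d$ moments. If the number of candidates $p$ and the Riesz order $K$ satisfy $\log p=O(K^{2d/(1-2d)})$, the threshold is $n^{d-1/2}$ and does not depend on $p$. For the dispersion function, the threshold is $\sqrt{\log p/n}$ and does not depend on $d$. This second result requires a class of symmetric innovations with a Gaussian component, $\ell_1$-bounded coefficients, $\log p=n^{o(1)}$, and bounds on the covariates and the sparsity. Both thresholds are attained in polynomial time.

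*Keywords:* Heteroscedasticity, Hypercontractivity, Long-range dependence, Minimax rate, Variable selection

## 1 Introduction

Consider the regression model

$$y_t=\boldsymbol x_t^\top\beta+\eta_t,\qquad \eta_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\exp(\boldsymbol z_t^\top\alpha),\qquad t=1,\dots,n,\tag{1}$$

where $\beta\in\mathbb R^{p_{\rm L}}$ and $\alpha\in\mathbb R^{p_{\rm D}}$ are sparse, and both dimensions may exceed $n$. The design matrices $X$ and $Z$ are fixed, or are independent of $\{\epsilon_t\}$ and conditioned upon. The time series component, which absorbs the intercept of the dispersion function, is

$$\epsilon_t=\sum_{j\ge0}\psi_jw_{t-j},\qquad \psi_0=1,\tag{2}$$

where the $w_t$ are i.i.d. with mean zero and

$$|\psi_j|\le L(1+j)^{d-1}\quad\text{for some }0<d<1/2.\tag{3}$$

This is Model I of Chiou et al. (2020). The task is to identify the supports $N_{\rm L}$ of $\beta$ and $N_{\rm D}$ of $\alpha$. We ask how small the least nonzero absolute coefficients, $\beta_{\min}$ and $\alpha_{\min}$, may be.

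Chiou et al. (2020) prove the consistency of a two-stage greedy procedure, Twohit. With $q$ a moment index, they require $p_{\rm L}^{2/q}=o(n^{1-2d})$ and $\beta_{\min}^2\gg p_{\rm L}^{1/q}n^{d-1/2}$. For Gaussian errors, their conditions also imply $\alpha_{\min}\gg n^{-1/36}$. When $\sigma_t$ is constant, the Lasso is analyzed by Basu and Michailidis (2015) and Wu and Wu (2016) under short memory, and by Kaul (2014) under long memory. Caron et al. (2021) allow any Gaussian covariance. Under (3), their oracle inequality gives a squared error of order $sn^{2d-1}\log(ep_{\rm L}/s)$ for $s$ relevant variables. In these long-memory bounds, the cost of memory is multiplied by the cost of searching among the candidates.

Our first result shows that this product is not the true cost. Suppose that any $4K$ columns of $X$ are well conditioned, that $s$ is at most a small multiple of $K$, and that $K\log(ep_{\rm L}/K)$ is at most a small multiple of $n$. Suppose also that $w_t$ and $\sigma_t$ have more than $1/d$ moments. Then the minimax squared error over all such designs and errors is of order

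$$\mathcal R_s=\Big(\frac sn\Big)^{1-2d}+\frac sK\Big\{\frac{K\log(ep_{\rm L}/K)}n\Big\}^{1-2d},\tag{4}$$

and the minimax threshold for $\beta_{\min}$ is $\sqrt{\mathcal R_1}$. When $\log p_{\rm L}=O(K^{2d/(1-2d)})$, this threshold is $n^{d-1/2}$. Selecting among exponentially many variables is then no harder than testing a single intercept. Formula (4) follows from bounds that hold for every Gaussian error covariance.

For the dispersion function, methods based on squared residuals encounter fluctuations of order $n^{2d-1}$, which exceed $n^{-1/2}$ when $d>1/4$; see Taqqu (1975), Guo and Koul (2008), and Kulik and Wichelhaus (2012). Our second result is that these fluctuations can be removed, even for persistent covariates and an unknown regression function. Under additional conditions on the innovations, covariates and sparsity, the threshold for $\alpha_{\min}$ is $\sqrt{\log p_{\rm D}/n}$ for every $d<1/2$.

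Section 2 describes the two algorithms. Sections 3.1 and 3.2 treat $N_{\rm L}$ and $N_{\rm D}$, respectively, and Section 4 discusses limitations. All proofs are in the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_r$ is the $\ell_r$-norm, and $\|\cdot\|_{L^q}$ is the moment norm. We write $\|x\|_{(k)}=\max_{\sharp(J)\le k}\|x_J\|$. Products and exponentials of vectors are entrywise. The number $L\ge2$ is a fixed known bound, and $c,C$ are positive constants that do not depend on $n$. A minimum over the empty set is $\infty$.

## 2 Methodology

Let $H_{m,\lambda}(x)$ retain the entries of $x$ that exceed $\lambda$ in absolute value, keeping only the $m$ largest if there are more than $m$. The other entries are set to zero. The regression variables are selected by iterative hard thresholding (Blumensath and Davies, 2009), with a cap larger than the sparsity as in Jain et al. (2014).

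**Algorithm 1: Selection of regression variables**

1. Set $b^0=0$ and perform $\lceil\log^2(n+\|y\|)\rceil$ steps of
$$b^{i+1}=H_{m,\lambda}\{b^i+(Ln)^{-1}X^\top(y-Xb^i)\}.$$
2. Output the last iterate $\hat\beta$ and its support $\hat N_{\rm L}$.

For the dispersion variables, we clip the Fourier coefficients of the residuals before squaring the residuals. Fix a small $\theta>0$ and an even window length $T$. Let $\mathsf F$ be the unitary discrete Fourier transform on $I=\{-T/2+1,\dots,T/2\}$. Let the taper $h_j$ be proportional to $\exp[-1/\{1-(j/\theta T)^2\}]$ for $|j|<\theta T$ and zero otherwise, with $\sum_jh_j^2=T$. For $Y\in\mathbb C$, put

$$\Lambda(Y)=\sqrt{1+|Y|^2},\qquad \phi(Y)=Y/\Lambda(Y).$$

Thus $\phi$ is the gradient of the convex function $\Lambda$ on $\mathbb C=\mathbb R^2$. For $x\in\mathbb R^n$ and each $\tau$ with $\tau+I\subseteq\{1,\dots,n\}$, define

$$Y^\tau(x)=\mathsf F(h_jx_{\tau+j})_{j\in I},\qquad g^\tau(x)=\mathsf F^{-1}\phi(Y^\tau(x))\in\mathbb R^I,$$

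$$\Phi_T(x)=\frac1T\sum_\tau\sum_{l\in I}\Lambda(Y_l^\tau(x)),\qquad r_t(x)=\frac1T\sum_{j\in I}g_j^{t-j}(x)^2.$$

Here $r_t$ is defined on $\mathcal T=\{T+1,\dots,n-T\}$ and is zero elsewhere. Let $\Pi$ be the orthogonal projection onto the vectors that vanish outside $\mathcal T$ and sum to zero. With $T=2\lfloor\theta n/2\rfloor$, the score and the standardized residuals are

$$U(x)=n^{-1}Z^\top\Pi r(x),\qquad \hat\epsilon(a,b)=e^{-Za/2}(y-Xb).$$

Given a preliminary estimate $\tilde\beta$ and a radius $\rho$, let $\mathcal A=\{a:\|a\|_1\le L\}$ and $\mathcal B=\{b:\|b-\tilde\beta\|_1\le\rho\}$.

**Algorithm 2: Selection of dispersion variables**

1. (Start). Obtain $\tilde a$ in one of two ways. The *convex start* minimizes $\|\hat\epsilon(a,\tilde\beta)\|^2$ over $\mathcal A$. The *general start* minimizes $\Phi_{T_0}(\hat\epsilon(a,b))$ over $\mathcal A\times\mathcal B$, where $T_0=2\lceil n^{2/3}\rceil$. Let $a^0$ be the output of Algorithm 1 for the data $(Z\tilde a,Z)$, with $m=K_{\rm D}$ and $\lambda=0$.
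2. (Refit and threshold). For $\lceil\log^2n\rceil$ steps, let $b^i$ minimize $\Phi_T(\hat\epsilon(a^i,b))$ over $\mathcal B$, and set
$$a^{i+1}=H_{K_{\rm D},\lambda_{\rm D}}\{a^i+\kappa U(\hat\epsilon(a^i,b^i))\}.$$
3. Output the last iterate $\hat\alpha$ and its support $\hat N_{\rm D}$.

Each minimization is needed only to within an additive error of one. All of them except the general start are smooth convex programs over $\ell_1$-balls and take polynomial time.

The reason for using $r_t$ is as follows. For a stationary Gaussian series on a circle, the spectrum affects only the Fourier amplitudes, a fact underlying the surrogate data method of Theiler et al. (1992). Clipping limits the influence of these amplitudes. Averaging over all shifts of the window makes $r_t(\epsilon)$ stationary, so that $EU(\epsilon)=0$ exactly. For smooth modulation, a different procedure alternating between demodulation and spectrum estimation is given by Meynard and Torrésani (2018).

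## 3 Theoretical Properties

### 3.1 The Threshold for Selecting $N_{\rm L}$

In this section $p=p_{\rm L}$, and $\sigma_t$ may be any positive sequence. We use the following assumptions.

**(A1)** For some $1\le K\le p$ with $M=\lceil K\log(ep/K)\rceil\le n$,
$$L^{-1}\|u\|^2\le n^{-1}\|Xu\|^2\le L\|u\|^2\quad\text{for all }4K\text{-sparse }u.\tag{5}$$

**(A2)** Equations (2) and (3) hold, and for some $q_0>1/d$, $E|w_1|^{q_0}\le L$ and $n^{-1}\sum_t\sigma_t^{q_0}\le L$.

Condition (5) is the sparse Riesz condition of Zhang and Huang (2008). No stationarity, mixing or further moment condition is imposed on the regressors.

Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of a covariance matrix $\Omega$, and let $\bar\omega_k=k^{-1}\sum_{j\le k}\omega_j$. For $1\le s\le K$, define

$$\Psi_s(\omega)=\max_{s\le k\le K}\omega_k\log\frac{ek}s+\omega_M\log\frac{ep}K,$$

and define $\Psi_s(\bar\omega)$ in the same way.

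**Theorem 1.** *Let $\eta\sim\mathcal N(0,\Omega)$. The following hold for $n\ge C$, with constants depending only on $L$. In* (a) *and* (b)*, assume* (A1)*, $\omega_1\ge1$, $\sharp(N_{\rm L})\le s$ and $Cs\le m\le K$.*

(a) *If $\lambda=0$, then $E\|\hat\beta-\beta\|^2\le C(m/s)\,s\Psi_s(\bar\omega)/n$.*

(b) *If $\lambda>0$ and $\beta_{\min}\ge C\lambda$, then $P(\hat N_{\rm L}\ne N_{\rm L})\le C\Psi_1(\bar\omega)/(n\lambda^2)$.*

(c) *Let $M\le cn$, $1\le s\le K$, and let $\Omega$ be known. There is a design satisfying* (A1) *for which every estimator has risk at least $cs\Psi_s(\omega)/n$ at some $s$-sparse $\beta$. There is also one for which every selector errs with probability at least $1/7$ at some $1$-sparse $\beta$ with $\beta_{\min}^2\ge c\Psi_1(\omega)/n$.*

With $m\asymp s$, the upper and lower bounds agree whenever $\bar\omega_k\asymp\omega_k$, although Algorithm 1 does not whiten the data. They always agree over the class of covariances whose eigenvalue averages are bounded by a given $\bar\omega$, because that class contains $\bar\omega_k$ times any projection of rank $k$. For $\Omega$ equal to the identity, we recover the familiar rate $s\log(ep/s)/n$ (Raskutti et al., 2011).

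**Theorem 2.** *Under* (A1) *and* (A2)*, without normality, parts* (a) *and* (b) *of Theorem 1 hold with $s\Psi_s(\bar\omega)/n$ replaced by $\mathcal R_s$ of* (4)*. The constants depend only on $L,d,q_0$. Part* (c) *holds with $s\Psi_s(\omega)/n$ replaced by $\mathcal R_s$ when $\sigma_t\equiv1$ and $\{\epsilon_t\}$ is a Gaussian fractionally integrated process of order $d$ with unit innovation variance.*

We make three comments.

(1). When $K\asymp s$, the rate is $\{s\log(ep/s)/n\}^{1-2d}$. This improves the bound $sn^{2d-1}\log(ep/s)$ by the factor $\{s\log(ep/s)\}^{2d}$. When $M\asymp n$, the rate is $(s/n)^{1-2d}+s\log(ep/K)/n$, so the costs of memory and dimension add.

(2). The threshold is of order $n^{d-1/2}$ exactly when $\log(ep/K)=O(K^{2d/(1-2d)})$. For Gaussian fractional errors, this order is unavoidable for every design in which one candidate is constant (Adenstedt, 1974).

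(3). Longer memory requires fewer moments in (A2), whereas the conditions of Chiou et al. (2020) require more. If $2<q_0\le1/d$, the upper bounds apply with any exponent in $(1/q_0,1/2)$ in place of $d$. Some loss is necessary when $q_0<1/d$, since one value $\sigma_t\asymp n^{1/q_0}$ makes $\omega_1$ at least of order $n^{2/q_0}$.

### 3.2 The Threshold for Selecting $N_{\rm D}$

Let $s_{\rm D}=\max\{1,\sharp(N_{\rm D})\}$, define $s_{\rm L}$ likewise, and put

$$\ell_n=\max\Big\{\log(np_{\rm L}p_{\rm D}),\ \max_{t,j}|x_{tj}|,\ \max_{t,j}e^{|z_{tj}|}\Big\}.$$

**(A1′)** We have $\epsilon_t=\sum_{j\ge0}\psi_jw_{t-j}+\chi_t$ and $w_t=\varsigma\xi_t+\Upsilon(\xi_t')$, where $\psi_0=1$ and $\sum_j\psi_j^2\le L$. The $\xi_t,\xi_t'$ are independent standard normal variables, $L^{-1}\le\varsigma\le L$, and $\Upsilon$ is odd and $L$-Lipschitz. The process $\{\chi_t\}$ is independent of these, centered, stationary and Gaussian, with variance at most $L$.

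**(A2′)** The columns of $Z$ sum to zero, and $Z$ satisfies (5) with $K_{\rm D}$ in place of $K$. Moreover,
$$\lim_{\theta\downarrow0}\limsup_{n\to\infty}\max_u\ n^{-1}\sum_{t\le\theta n\ \text{or}\ t>(1-\theta)n}(\boldsymbol z_t^\top u)^2=0,$$
where $u$ ranges over $4K_{\rm D}$-sparse unit vectors.

**(A3′)** $\|\alpha\|_1\le L$, $\ell_n=n^{o(1)}$, $s_{\rm D}=o(K_{\rm D})$, and $K_{\rm D}\le n^{1/3-\iota}$ for some $0<\iota<1/3$.

These assumptions call for some explanation.

(1). Condition (A1′) places no restriction on the decay of correlations. By the Wold decomposition it covers, for a suitable $L$, every centered stationary Gaussian process with positive prediction variance. As $L$ varies, the innovation laws are weakly dense among symmetric laws.

(2). Condition (A2′) permits trends, seasonal terms and regime indicators. Its last part prevents the information from concentrating at the ends of the sample. The bound on $\ell_n$ holds with probability tending to one for polynomially many sub-Gaussian covariates.

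(3). Regression of $\log\eta_t^2$ on $\boldsymbol z_t$ can be inconsistent here, even with $\beta$ known. Take $z_t=(-1)^t$, and let $\epsilon_t$ be Gaussian white noise plus a Gaussian sinusoid of period four. The even and odd observations then have different limiting empirical distributions, although $\alpha=0$.

**Theorem 3.** *Assume* (1)*,* (A1′)–(A3′)*, and $P(\|\tilde\beta-\beta\|_1\le\rho)\to1$ for a deterministic $\rho=\rho_n\le L$. Use the general start. Alternatively, use the convex start if $\chi_t\equiv0$,* (3) *holds, and $K_{\rm D}(\rho+n^{d-1/2})\le n^{-\iota}$. Let $\theta$, and then $\kappa$, be sufficiently small constants. For every $\gamma>0$ there is $C$ such that* (a) *and* (b) *hold with probability at least $1-\gamma$ for all large $n$.*

(a) *If $C\sqrt{\log(2p_{\rm D})/n}+\ell_n^C\rho/\sqrt n\le\lambda_{\rm D}\le n^{-1/3}$, then $\|\hat\alpha-\alpha\|\le C\lambda_{\rm D}\sqrt{s_{\rm D}}$.*

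(b) *If, in addition, $\lambda_{\rm D}\ge\ell_n^C\rho\sqrt{s_{\rm D}/n}$ and $\alpha_{\min}\ge C\lambda_{\rm D}$, then $\hat N_{\rm D}=N_{\rm D}$.*

(c) *Conversely, let $\beta$ be known, and let $\epsilon$ be Gaussian with known covariance $\Gamma$ whose eigenvalues are at least $L^{-1}$. For every $Z$ as above and all large $n$, every selector errs with probability at least $1/7$ at some $1$-sparse $\alpha$ with $\alpha_{\min}\ge c\sqrt{\log(2p_{\rm D})/n}$.*

Thus the threshold for independent data is attained, with no logarithmic loss, as soon as $\rho\sqrt{s_{\rm D}}$ decays at any polynomial rate. Combining the two algorithms gives the following.

**Corollary 1.** *Assume* (A1)*,* (A2) *and* (A1′)–(A3′) *with $\chi_t\equiv0$. Suppose that $s_{\rm L}=o(K)$ and $K_{\rm D}(s_{\rm L}\mathcal R_{s_{\rm L}})^{1/2}\le n^{-2\iota}$. If*

$$\beta_{\min}/\sqrt{\mathcal R_1}\to\infty\qquad\text{and}\qquad\alpha_{\min}/\sqrt{\log(2p_{\rm D})/n}\to\infty,$$

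*then Algorithms 1 and 2, suitably tuned and with the convex start, run in polynomial time and satisfy $P(\hat N_{\rm L}=N_{\rm L},\hat N_{\rm D}=N_{\rm D})\to1$.*

## 4 Concluding Remarks

Under the conditions of Corollary 1, and when the Riesz order is large enough, the two selection problems in (1) have opposite costs. The regression threshold depends on memory and not on dimension. The dispersion threshold depends on dimension and not on memory.

Several restrictions remain. The regression lower bounds concern the least favorable design, and particular designs can be easier (Robinson and Hidalgo, 1997). The tuning parameters depend on the sparsity and on $d$, and we have not studied their data-driven choice or finite-sample performance. Our design conditions are not comparable with those of Chiou et al. (2020), who impose an $\ell_1$-condition in place of the upper bound in (5). Their Model II, with lagged responses, is not covered. Finally, Theorem 3 excludes asymmetric and heavy-tailed innovations, and we do not know how to compute its general start in polynomial time.

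## Appendix A Proofs of Theorems 1 and 2

**Lemma A.1.** *Let $0<\delta\le1/4$, and let $\vartheta$ be supported in $S$ with $\sharp(S)\le s\le\delta^2m$. Suppose that $x=\vartheta+\zeta+\pi$ with $\|\zeta\|_\infty\le\delta\lambda$, and let $a=H_{m,\lambda}(x)$. Then*

$$\|a-\vartheta\|\le(1+3\delta)\|\pi\|_{(2m)}+2\lambda\sqrt s.\tag{A.1}$$

*If also $\|\zeta_S\|\le\delta\lambda$ and $\min_{j\in S}|\vartheta_j|\ge\lambda/\delta$, then*

$$\|a-\vartheta\|\le(1+6\delta)\|\pi\|_{(2m)}+2\delta\lambda,\tag{A.2}$$

*and $\|a-\vartheta\|<\lambda$ implies that $a$ has support $S$.*

PROOF. Let $F$ be the retained indices outside $S$, and let $G$ be the discarded indices in $S$. On $F$ we have $|x_j|>\lambda$, so $\|x_F\|\le\|\pi_F\|/(1-\delta)$. For $j\in G$, either $|x_j|\le\lambda$, or the cap is reached and $|x_j|\le\|x_F\|/\sqrt{m-s}$. Since $a-\vartheta=(\pi_S+x_F)+\zeta_S-x_G$,

$$\|a-\vartheta\|\le(1+3\delta)\|\pi\|_{(2m)}+\|\zeta_S\|+\lambda\sqrt{\sharp(G)}.$$

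This gives (A.1). Under the additional conditions, $\lambda\sqrt{\sharp(G)}\le\delta\|a-\vartheta\|$, which gives (A.2). Any index in $F\cup G$ contributes more than $\lambda$ to the error. □

The next lemma is the main step. Its use of hypercontractivity for functions of small support follows Kahn et al. (1988).

**Lemma A.2.** *Let $u_1,\dots,u_p\in\mathbb R^n$ be such that any $K$ of them have a Gram matrix of norm at most $L$. Let $\eta\sim\mathcal N(0,\Omega)$ and $\xi_j=u_j^\top\eta$. Then $E\|\xi\|_{(s)}^2\le CLs\Psi_s(\bar\omega)$ for $1\le s\le K$.*

PROOF. We use $\|x\|_{(k)}^2\le kt+\sum_j(x_j^2-t)_+$ for $t\ge0$. We also use $E(G^2-t)_+\le2ve^{-t/(2v)}$ for a centered normal $G$ with variance at most $v$.

*Step 1: the $K$ largest coordinates.* Split $\eta$ into its projection on the first $M$ eigenvectors and the remainder. The first part contributes at most $LM\bar\omega_M$ to the expected squared $(K)$-norm. The coordinates generated by the second have variances at most $v=L\omega_M$. Taking $t=2v\log(p/K)$, we obtain

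$$E\|\xi\|_{(K)}^2\le CLM\bar\omega_M.\tag{A.3}$$

*Step 2: rarely selected coordinates.* Let $J$ index the $s$ largest $|\xi_j|$. Call $j$ light if $P(j\in J)\le(s/K)^3$, and heavy otherwise. Put $f_j=\xi_j1\{j\in J\}$ for light $j$ and $f_j=0$ for heavy $j$. Let $A^2=E\|f\|^2=E\xi^\top f$.

With $\eta'$ an independent copy of $\eta$, define $\mathcal Pf(\eta)=E[f((\eta+\eta')/\sqrt2)\mid\eta]$. This operator is self-adjoint and $\mathcal P\xi=\xi/\sqrt2$, so $A^2=\sqrt2E\xi^\top\mathcal Pf$. Nelson's (1973) inequality $\|\mathcal Pf_j\|_{L^2}\le\|f_j\|_{L^{3/2}}$ and Hölder's inequality give

$$E\|\mathcal Pf\|^2\le\sum_jP(j\in J)^{1/3}Ef_j^2\le(s/K)A^2.$$

By Jensen's inequality, $E\|\mathcal Pf\|_1^2\le E\|f\|_1^2\le sA^2$. Every vector $x$ satisfies $\xi^\top x\le\|\xi\|_{(K)}(\|x\|+\|x\|_1/\sqrt K)$. Hence, by the Cauchy–Schwarz inequality and (A.3),

$$A^2\le8(s/K)E\|\xi\|_{(K)}^2\le CLs\bar\omega_M\log(ep/K).$$

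*Step 3: heavy coordinates.* There are at most $s(K/s)^3$ of these. Order their variances as $v_1\ge v_2\ge\cdots$, and write $\Psi=\Psi_s(\bar\omega)$. The Gram condition gives $\sum_{j\le k}v_j\le Lk\bar\omega_k$ for $k\le K$. It follows that

$$v_k\le3L\Psi/\log(ek/s),\qquad s<k\le s(K/s)^3.$$

With $t=12L\Psi$, the heavy indices in $J$ contribute at most

$$\sum_{k\le s}v_k+st+6L\Psi\sum_{k>s}(ek/s)^{-2}\le CLs\Psi.\qquad\square$$

The following lemma shows that memory, heteroscedasticity and heavy tails do not reinforce one another. It is a randomized analogue of Cwikel's (1977) estimate, proved with the splitting of Hedberg (1972). Write $\eta=\sum_{i\le n}w_ia_i$, where $(a_i)_t=\sigma_t\psi_{t-i}$ and $\psi_j=0$ for $j<0$. Let $\Omega_w=\sum_iw_i^2a_ia_i^\top$.

**Lemma A.3.** *Under* (A2)*, $E\bar\omega_k(\Omega_w)\le C(n/k)^{2d}$ for $1\le k\le n$.*

PROOF. Put $\mu=(n/k)^d$ and $j_t=(\mu/\sigma_t)^{1/d}$. Let $a_i'$ retain the entries of $a_i$ with $t-i+1\le j_t$. For $x\in\ell_2$ with Hardy–Littlewood maximal sequence $x^*$, a dyadic decomposition of the lags gives

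$$\Big|\sum_i(a_i')_tx_i\Big|\le C\sigma_tj_t^dx_t^*=C\mu x_t^*.$$

Since $\|x^*\|\le C\|x\|$, we have $\|\sum_ia_i'a_i'^\top\|\le C\mu^2$. Moreover,

$$\sum_i\|a_i-a_i'\|^2\le C\sum_t\sigma_t^2j_t^{2d-1}=C\mu^{2-1/d}\sum_t\sigma_t^{1/d}\le Ck\mu^2.$$

Young's convolution inequality gives $\sum_i\|a_i\|^{q_0}\le Cn$. Let $R=\mu^2/\log(en/k)$ and $v_i=w_ia_i'1\{w_i^2\|a_i'\|^2\le R\}$. Because $dq_0>1$,

$$E\sum_i\|w_ia_i-v_i\|^2\le Ck\mu^2+CnR^{1-q_0/2}\le Ck\mu^2.$$

The matrix $W=\sum_iv_iv_i^\top$ is a sum of independent positive semidefinite matrices of norm at most $R$. The matrix Chernoff bound (Tropp, 2012, Section 5) gives $E\operatorname{tr}e^{W/R}\le n\exp\{(e-1)\|EW\|/R\}$. Since $\exp\{\bar\omega_k(W)/R\}\le k^{-1}\operatorname{tr}e^{W/R}$,

$$E\bar\omega_k(W)\le R\log(n/k)+2\|EW\|\le C\mu^2.$$

Finally, $\bar\omega_k(\Omega_w)\le2\bar\omega_k(W)+2k^{-1}\sum_i\|w_ia_i-v_i\|^2$. □

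**Proof of Theorem 1.** Let $S=N_{\rm L}$ and $D=\mathrm{Id}-X^\top X/(Ln)$. By (5), $\|Du\|_{(2m)}\le(1-L^{-2})\|u\|$ for $2m$-sparse $u$. We take $\delta$ in Lemma A.1 small in terms of $L$.

(a) Apply (A.1) with $\vartheta=\beta$, $\zeta=0$ and $\pi=D(b^i-\beta)+X^\top\eta/(Ln)$. Iterating gives

$$\|b^i-\beta\|\le(1-c)^i\|\beta\|+C\|X^\top\eta\|_{(2m)}/n.$$

Since $\|\beta\|\le C\|y\|/\sqrt n+C\|X_S^\top\eta\|/n$, the final error is at most $n^{-1}+C\|X^\top\eta\|_{(2m)}/n$. Now use $\|x\|_{(2m)}^2\le(3m/s)\|x\|_{(s)}^2$, Lemma A.2 with $u_j=X_j/\sqrt n$, and $s\Psi_s(\bar\omega)\ge1$.

(b) We may assume $n\lambda^2\ge1$. Let $\beta^o$ be the least squares estimate on $S$, and let $P_S$ project onto the span of $X_S$. For $j\in S$, let $u_j$ be the corresponding column of $\sqrt nX_S(X_S^\top X_S)^{-1}$. For $j\notin S$, let $u_j=(\mathrm{Id}-P_S)X_j/\sqrt n$. These two families are mutually orthogonal, and by (5) their union satisfies the hypothesis of Lemma A.2. Therefore $\max_j|u_j^\top\eta|\le\delta\lambda\sqrt n$ outside an event of probability at most $C\Psi_1(\bar\omega)/(n\lambda^2)$.

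When this inequality holds, $\|\beta^o-\beta\|_\infty\le\delta\lambda$. Hence (A.2) applies with

$$\vartheta=\beta^o,\qquad \zeta=X^\top(\mathrm{Id}-P_S)\eta/(Ln),\qquad \pi=D(b^i-\beta^o).$$

As $\|\beta^o\|\le C\|y\|$, we obtain $\|\hat\beta-\beta^o\|\le n^{-1}+2\delta\lambda/c<\lambda$.

(c) We use Birgé's lemma (Massart, 2007, Corollary 2.18). It implies that, if $N\ge1$ and $\mathrm{KL}(P_i,P_0)\le\frac12\log(N+1)$ for $i\le N$, then every rule for deciding among $P_0,\dots,P_N$ has an error probability of at least $1/7$.

For an absolute constant $C_1$ and $p'\ge K$, every subspace of dimension at least $C_1K\log(ep'/K)$ contains $p'$ columns satisfying (5) (Baraniuk et al., 2008). We place $p'$ columns in the span of the first $k$ eigenvectors of $\Omega$, in one of two ways:

- for $s\le k\le K$, we take $p'=k$ orthogonal columns;
- for $k=M$, we take $p'\ge K$ with $\log(ep'/K)\ge c\log(ep/K)$.

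The second choice is available when $\log(ep/K)\ge C_1$. Otherwise the second term of $\Psi_s$ is at most $C_1$ times the first. Because $M\le cn$, the other columns can be placed in the orthogonal complement, and (A1) holds.

For $s$-sparse $\beta,\beta'$ supported on the $p'$ columns, the Kullback–Leibler divergence is at most $Ln\|\beta-\beta'\|^2/\omega_k$. The Varshamov–Gilbert bound supplies at least $\max\{2,(ep'/s)^{cs}\}$ binary $s$-sparse vectors at mutual Hamming distance at least $cs$. Multiply them by a small multiple of $\{\omega_k\log(ep'/s)/n\}^{1/2}$. Birgé's lemma then gives a risk of at least $cs\omega_k\log(ep'/s)/n$. For selection, use zero and the $p'$ coordinate vectors, scaled in the same way with $s=1$. Maximizing over $k$ completes the proof. □

**Proof of Theorem 2.** The distribution of $\eta$ entered (a) and (b) only through Lemma A.2. By symmetrization and Jensen's inequality, the expected square of any seminorm of $\sum_iw_ia_i$ is at most $2\pi$ times that of $\sum_iG_iw_ia_i$, where the $G_i$ are independent standard normal variables. Given $\{w_i\}$, the latter vector is $\mathcal N(0,\Omega_w)$. Hence Lemma A.2 holds with $E\Psi_s(\bar\omega(\Omega_w))$ in its bound. By Lemma A.3 and the monotonicity of $\bar\omega_k$, this expectation is at most

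$$C\sum_{i\ge0}(i+2)\Big(\frac n{2^is}\Big)^{2d}+C\Big(\frac nM\Big)^{2d}\log\frac{ep}K\le\frac{Cn\mathcal R_s}s.$$

The condition $\omega_1\ge1$ is not needed, since $\mathcal R_s\ge1/n$.

For the lower bound, let $x$ be a unit vector in the span of $\sin\{\pi jt/(n+1)\}$, $j\le k$, extended by zero. Then $\sum_t(x_t-x_{t-1})^2\le(\pi k/n)^2$. By Jensen's inequality,

$$x^\top\Omega x=\frac1{2\pi}\int|\hat x(\nu)|^2|1-e^{i\nu}|^{-2d}\,d\nu\ge(\pi k/n)^{-2d}.$$

Thus $\omega_k\ge c(n/k)^{2d}$, and $s\Psi_s(\omega)/n\ge c\mathcal R_s$. □

## Appendix B Proofs of Theorem 3 and Corollary 1

Assume (A1′)–(A3′). Write $V\prec A$ if $\|V\|_{L^q}\le(q\ell_n)^CA$ for all $q\ge2$. This relation is preserved under sums, products, and maxima over $\exp(\ell_n^C)$ variables. It implies that $|V|\le\ell_n^{C'}A$ with probability tending to one. Note that $\|\epsilon\|_\infty\prec1$, and that $\|e^{Zu}\|_\infty\le\ell_n^C$ for $\|u\|_1\le2L$.

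We use two moment inequalities, valid for $q\ge2$. A locally Lipschitz function $f$ of independent standard normal variables satisfies (Pisier, 1986)

$$\|f-Ef\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L^q}.\tag{B.1}$$

Let $f$ be a function of independent variables, and let $f^k$ be its value when the $k$th is replaced by an independent copy. Then (Boucheron et al., 2005, Theorem 2)

$$\|(f-Ef)_+\|_{L^q}\le C\sqrt q\,\|\sqrt{V_+}\|_{L^q},\qquad V_+=\sum_k(f-f^k)_+^2.\tag{B.2}$$

In the next two lemmas, $T$ is either window length and the window is centered at zero. Write $Y=Y^0(\epsilon)$, $g=g^0(\epsilon)$ and $\phi=(\phi(Y_l))_l$. Let $\phi'$ be the real-linear derivative at $Y$, and let $\langle x,x'\rangle=\operatorname{Re}\sum_l\bar x_lx_l'$. For $v\in\mathbb R^I$, the matrix $B_v=\mathsf F\operatorname{diag}(v)\mathsf F^{-1}$ is Hermitian with norm $\|v\|_\infty$, and its rows have norm $v_0=\|v\|/\sqrt T$. Define

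$$Q_v=\langle\phi,B_v\phi\rangle=\sum_jv_jg_j^2,\qquad G_v(x)=\langle B_v\phi,\phi'x\rangle.$$

**Lemma B.1.** *Let $x,v,v'$ be deterministic, with $\|v\|_\infty,\|v'\|_\infty\le1$ in* (i) *and* (ii)*.*

(i) $\langle\phi,x\rangle\prec\|x\|$, $\ \|B_v\phi\|_\infty\prec1$, *and* $G_v(x)\prec\|x\|$.

(ii) *If $f=G_v(B_{v'}Y)$ or $f=\langle\phi,B_vY\rangle$, then $f-Ef\prec\sqrt T$.*

(iii) *For $2\le q\le\ell_n$, $\ \|Q_v-EQ_v\|_{L^q}\le C\sqrt q\|v\|+\ell_n^CT^{1/4}\|v\|_\infty$.*

PROOF. *Step 1: resampling frequency bands.* Partition $(-\pi,\pi]$ into symmetric bands $A_0,\dots,A_{T/2}$, according to the multiple $2\pi k/T$ nearest to $|\nu|$. The Gaussian part $\varsigma\sum_j\psi_j\xi_{t-j}+\chi_t$ is the sum of independent components with spectra in these bands. A superscript $k$ indicates that the $k$th component has been resampled.

Inequality (B.2) remains valid with this resampling. Indeed, it holds conditionally on $\xi'$, so it suffices to control $\bar f=E(f\mid\xi')$. Gaussian integration by parts gives $\partial\bar f/\partial\xi_j'=\varsigma^{-1}\Upsilon'(\xi_j')E(\xi_jf\mid\xi')$. By the Bessel and Efron–Stein inequalities,

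$$\|\nabla\bar f\|^2\le L^4\operatorname{Var}(f\mid\xi')\le L^4E(V_+\mid\xi'),$$

and (B.1) proves the claim.

*Step 2: the reach of one band.* Let $m_k/T$ be the spectral mass of the $k$th component, so that $\sum_km_k\le CT$. The Fourier transform of the bump function defining $h$ is $O(e^{-c\sqrt{|\nu|}})$. By Poisson summation, $H(\nu)=T^{-1/2}\sum_jh_je^{ij\nu}$ satisfies $|H(\nu)|\le C\sqrt Te^{-c\sqrt{T|\nu|}}$ for $|\nu|\le\pi$. With $d_{kl}=1+|k-|l||$, it follows that

$$\|Y_l-Y_l^k\|_{L^q}\le C\sqrt{qm_k}\,e^{-c\sqrt{d_{kl}}},\qquad \|Y-Y^k\|_1\prec\sqrt{m_k}.\tag{B.3}$$

Let $c_{kl}=\min(1,|Y_l-Y_l^k|)$. Since $\phi$ and $\phi'$ are bounded and Lipschitz, resampling band $k$ changes their $l$th entries by at most $Cc_{kl}$. The variables $\Theta_k=\sum_ld_{kl}^2c_{kl}$ are independent, and (B.3) gives $\|\Theta_k\|_{L^q}\le C\sqrt q\log^6(e+m_k)$. Put $W_l=\sum_k\Theta_k^2d_{kl}^{-2}$ and $\Xi=\sum_k\Theta_k^4$. Since $c_{kl}\le\Theta_kd_{kl}^{-2}$, the Cauchy–Schwarz inequality gives, for all $x$,

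$$\sum_k\Big(\sum_lc_{kl}|x_l|\Big)^2\le C\sum_lW_l|x_l|^2,\qquad \|W\|_\infty\prec1,\qquad \|W\|^2\le C\Xi.\tag{B.4}$$

Moreover, $E\Xi\le CT$ and, by independence, $\Xi-E\Xi\prec\sqrt T$. Hence $\|\Xi\|_{L^q}\le CT$ for $q\le2\ell_n$.

*Step 3: parts (i) and (ii).* The variables $\langle\phi,x\rangle$ and $G_v(x)$ are odd in $\epsilon$, so they have mean zero. The first claim of (i) follows from (B.2) and (B.4). The second follows by applying the first to the rows of $B_v$. Next,

$$G_v(x)-G_v^k(x)=\langle\phi-\phi^k,B_v\phi'x\rangle+\langle B_v\phi^k,(\phi'-\phi'^k)x\rangle.$$

Each $Y^k$ has the law of $Y$, so $\max_k\|B_v\phi^k\|_\infty\prec1$. Thus (B.4) yields

$$\sup_{\|x\|\le1}\sum_k\{G_v(x)-G_v^k(x)\}^2\prec1,\tag{B.5}$$

which proves (i).

Resampling band $k$ changes $G_v(B_{v'}Y)$ by

$$(G_v-G_v^k)(B_{v'}Y)+G_v^k(B_{v'}(Y-Y^k)).$$

The squares of the first terms have sum $\prec T$, by (B.5) and $\|Y\|\prec\sqrt T$. Expanding $Y-Y^k$ in the real coordinate basis and using (i) and (B.3), we see that the second term is $\prec\sqrt{m_k}$. Now apply (B.2). The increment of $\langle\phi,B_vY\rangle$ is $\langle\phi-\phi^k,B_vY\rangle+\langle B_v\phi^k,Y-Y^k\rangle$, and the same bounds apply.

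*Step 4: part (iii).* With $\Delta=\phi-\phi^k$, we have $Q_v-Q_v^k=2\langle\Delta,B_v\phi\rangle-\langle\Delta,B_v\Delta\rangle$. The last term is at most $v_0\|\Delta\|_1^2\le Cv_0\Theta_k^2$ in absolute value. By (B.4),

$$\sum_k(Q_v-Q_v^k)^2\le C\Xi^{1/2}\|B_v\phi\|_4^2+Cv_0^2\Xi.\tag{B.6}$$

Applying (B.2) with $q=4$ to each coordinate of $B_v\phi$ gives

$$E\|B_v\phi\|_4^4\le C\sum_lE\Big(\sum_{l'}|(B_v)_{ll'}|^2W_{l'}\Big)^2\le Cv_0^4E\|W\|^2\le Cv_0^4T.$$

Choose $x$ with $\|x\|\le\|x\|_{4/3}=1$ and $\langle x,B_v\phi\rangle=\|B_v\phi\|_4$. Then $\|B_v\phi\|_4-\|B_v\phi^k\|_4\le\langle B_vx,\phi-\phi^k\rangle$. Hence (B.2) and (B.4) give

$$\big\|\,\|B_v\phi\|_4\big\|_{L^{2q}}\le Cv_0T^{1/4}+\ell_n^C\|v\|_\infty.$$

Substitute this in (B.6), and use Hölder's inequality and (B.2). □

**Lemma B.2.** *There is a Toeplitz matrix $\mathsf K$ such that, for $t\in\mathcal T$, the derivative of $r_t$ at $\epsilon$ in the direction $v\epsilon$ has expectation $(\mathsf Kv)_t$. For small $\theta$, and with constants depending only on $L$,*

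$$\|\mathsf K\|\le C,\qquad v^\top\mathsf Kv\ge c\|v\|^2,\qquad E\langle\phi,Y\rangle\ge cT.$$

PROOF. The bilinear form $\mathcal E(v,v')=EG_v(B_{v'}Y)$ satisfies

$$\mathcal E(v,v')^2\le E\|vg\|^2\,E\|v'h\epsilon\|^2.\tag{B.7}$$

By stationarity, $\mathsf K$ is Toeplitz with symbol $2T^{-1}\mathcal E(e^{-i\nu\cdot},e^{i\nu\cdot})$. The symbol is bounded, by (B.7). Its real part is

$$k(\nu)=2T^{-1}\{\mathcal E(\cos\nu\cdot,\cos\nu\cdot)+\mathcal E(\sin\nu\cdot,\sin\nu\cdot)\}.$$

First let $\nu=2\pi j/T$, and let the subscripts $\pm$ stand for $l\pm j$ modulo $T$. We have $\phi'(Y_l)x=p_lx+q_l\bar x$ with $p_l-|q_l|=\Lambda(Y_l)^{-3}$. Expanding the sine and cosine gives

$$k(\nu)=T^{-1}E\sum_l\big[p_l(|\phi_-Y_-|+|\phi_+Y_+|)+\operatorname{Re}\{q_l(\bar\phi_-\bar Y_++\bar\phi_+\bar Y_-)\}\big].$$

Since $|\phi(Y)|$ increases with $|Y|$, we have $|\phi_-Y_+|+|\phi_+Y_-|\le|\phi_-Y_-|+|\phi_+Y_+|$. Therefore

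$$k(\nu)\ge T^{-1}\sum_lE\{\Lambda(Y_l)^{-3}|Y_{l+j}|^2/\Lambda(Y_{l+j})\}.\tag{B.8}$$

Let $V_l$ be the variance of the Gaussian part of $Y_l$. By Parseval's identity, $V_l$ and $E|Y_l|^2$ have bounded averages over $l$. The kernel $|H|^2/(2\pi)$ is a probability density, and the average of $|H(\nu-2\pi l/T)|^2$ over $l$ is one. By Jensen's inequality and $\psi_0=1$,

$$T^{-1}\sum_l\log V_l\ge\frac1{2\pi}\int\log\Big(\varsigma^2\Big|\sum_j\psi_je^{ij\nu}\Big|^2\Big)d\nu\ge-2\log L.$$

Hence $V_l\ge c$ and $E|Y_l|^2\le C$ for at least three quarters of the indices. For these, $P(c'\le|Y_l|\le C')\ge3/4$. This bounds both (B.8) and $T^{-1}E\langle\phi,Y\rangle$ from below.

A general $\nu$ is within $\pi/T$ of the grid. Moving to the grid changes $\cos\nu j$ and $\sin\nu j$ by at most $\pi|j|/T$. Because $\phi$ is 1-Lipschitz,

$$4\|(jg_j/T)_j\|\le\|((e^{2\pi ij/T}-1)g_j)_j\|\le\|(Y_{l-1}-Y_l)_l\|\le2\pi\theta\|h\epsilon\|.$$

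Also $\|(jh_j\epsilon_j/T)_j\|\le\theta\|h\epsilon\|$. By (B.7), $k(\nu)$ changes by at most $C\theta$. □

**Lemma B.3.** *Let $\mathcal X$ be a random linear functional with $\mathcal X(v)\prec A\|v\|_\infty$ for deterministic $v$. Then $\sup_{\|u\|_1\le2L}|\mathcal X(e^{Zu}v)|\prec A\|v\|_\infty$.*

PROOF. The vector $(Zu)^k$ is a combination of $p_{\rm D}^k$ products of columns, with total absolute weight at most $(2L)^k$. Each product is bounded by $\log^k\ell_n$. Bound the maximum over these products using moments of order $q+k\ell_n$. The $L^q$-norm of the supremum is then at most

$$(q\ell_n)^CA\|v\|_\infty\sum_k(k+1)^C(2L\log\ell_n)^k/k!,$$

and the series is at most $C\ell_n^{4L}$. □

From now on $T=2\lfloor\theta n/2\rfloor$, $K=K_{\rm D}$ and $J=(2n)^{-1}Z^\top\Pi\mathsf KZ$. A dot denotes the derivative at $\epsilon$. The next proof bounds a Taylor remainder by a Bregman divergence, in the manner of Bach (2010).

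**Lemma B.4.** *With probability tending to one, the following holds for all $2K$-sparse $u=a-\alpha$ with $\|u\|_1\le1/\ell_n$. If $b$ minimizes $\Phi_T(\hat\epsilon(a,\cdot))$ over $\mathcal B$ to within one, then*

$$\|U(\hat\epsilon(a,b))-U(\epsilon)+Ju\|_\infty\le\ell_n^C\{\|u\|^2+(\|u\|_1+\rho)/\sqrt n+1/n\}.$$

PROOF. For $Y,x\in\mathbb C$, differentiation gives

$$\phi''[x,x]=-\Lambda^{-2}\{\langle x,\phi'x\rangle Y+2\langle Y,x\rangle\phi'x\}.$$

The eigenvalues of $\phi'$ are $\Lambda^{-1}$ and $\Lambda^{-3}$, so $|\phi''[x,x]|\le3\langle x,\phi'x\rangle$. Let $D_0=\Lambda(Y+x)-\Lambda(Y)-\langle\phi(Y),x\rangle$. Taylor's formula, and the fact that $\Lambda$ is convex with a 1-Lipschitz gradient, give

$$|\phi(Y+x)-\phi(Y)-\phi'(Y)x|\le3D_0,\qquad|\phi(Y+x)-\phi(Y)|^2\le2D_0.$$

The coordinate $U_j$ equals $(nT)^{-1}$ times a sum of forms $Q_v$ over the windows, with $v$ a segment of $\Pi Z_j$. By the preceding inequalities and $\|B_v\phi\|_\infty\prec1$, we have, simultaneously for all $x\in\mathbb R^n$,

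$$\|U(\epsilon+x)-U(\epsilon)-\dot U(x)\|_\infty\le\ell_n^CD(x)/n,\tag{B.9}$$

where $D(x)=\Phi_T(\epsilon+x)-\Phi_T(\epsilon)-\dot\Phi_T(x)$.

Put $v=-Zu/2$ and $\mu=X(\beta-b)/\sigma$. Then $\hat\epsilon(a,b)=\epsilon+x$ with

$$x=v\epsilon+(e^v-1-v)\epsilon+e^v\mu.$$

Lemma B.1(i) gives $n\dot U_j(x')\prec\|x'\|$ and $\dot\Phi_T(x')\prec\|x'\|$ for deterministic $x'$. Applying the first bound to coordinate vectors yields $\|\dot U((e^v-1-v)\epsilon)\|_\infty\le\ell_n^C\|u\|^2$. Since $\|\beta-b\|_1\le2\rho$, Lemma B.3 applied to each column of $X/\sigma$ gives

$$n\|\dot U(e^v\mu)\|_\infty+|\dot\Phi_T(e^v\mu)|\le\ell_n^C\rho\sqrt n.$$

Lemma B.1(ii), applied to all pairs of columns, gives $\|\dot U(v\epsilon)+Ju\|_\infty\le\ell_n^C\|u\|_1/\sqrt n$.

Finally, $\beta\in\mathcal B$ implies $\Phi_T(\epsilon+x)\le\Phi_T(e^v\epsilon)+1$. Therefore

$$D(x)\le1+\tfrac12\|(e^v-1)\epsilon\|^2+|\dot\Phi_T(e^v\mu)|\le\ell_n^C(1+n\|u\|^2+\rho\sqrt n).$$

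Substitute these bounds in (B.9). □

**Proof of Theorem 3.** Statements made without a probability hold with probability tending to one.

*Step 1: the start.* Let $v=Z(\alpha-\tilde a)/2$. Since $\sum_tv_t=0$,

$$\|v\|^2\le\ell_n^C\sum_t(e^{kv_t}-1),\qquad k=1,2.\tag{B.10}$$

For the general start, write $\Phi=\Phi_{T_0}$ and $c_*=T_0^{-1}E\langle\phi,Y\rangle\ge c$. The number $E\{\epsilon_t\partial_t\Phi(\epsilon)\}$ is bounded, and it equals $c_*$ for all but $2T_0$ values of $t$. By Lemma B.1, for deterministic $x$,

$$|\dot\Phi(x)|+\Big|\dot\Phi(x\epsilon)-c_*\sum_tx_t\Big|\prec(nT_0^{-1/2}+T_0)\|x\|_\infty.$$

With $\mu$ as in the proof of Lemma B.4, convexity and approximate minimality give $1\ge\dot\Phi((e^v-1)\epsilon)+\dot\Phi(e^v\mu)$. Lemma B.3 and (B.10) now yield $\|v\|^2\le\ell_n^Cn^{2/3}$.

For the convex start, (3) implies that the map $w\mapsto(\epsilon_1,\dots,\epsilon_n)$ has norm $O(n^d)$. By (B.1), $\sum_tx_t(\epsilon_t^2-E\epsilon_t^2)\prec n^{1/2+d}\|x\|_\infty$. Approximate minimality gives $\sum_t(e^{2v_t}-1)(\epsilon_t+\mu_t)^2\le1$, where $\|\mu\|_\infty\le\ell_n^C\rho$. Lemma B.3 and (B.10) yield $\|v\|^2\le\ell_n^Cn(\rho+n^{d-1/2})$.

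In both cases $K\|v\|^2/n\le n^{-\iota+o(1)}$. The recursion in the proof of Theorem 1(a), with noise $-2v$, then gives $\sqrt K\|a^0-\alpha\|\le n^{-\iota/3}$.

*Step 2: the linearized solution.* Since $Z$ is centered, $\|(\mathrm{Id}-\Pi)Zu\|^2\le2\sum_{t\notin\mathcal T}(\boldsymbol z_t^\top u)^2$. Lemma B.2 and (A2′) show that, for small $\theta$, every principal submatrix of $J$ of order at most $4K$ has bounded norm and symmetric part at least $c\,\mathrm{Id}$. For small $\kappa$ and some $c_1>0$, it follows that

$$\|(\mathrm{Id}-\kappa J)u\|_{(2K)}\le(1-3c_1)\|u\|\quad\text{for }2K\text{-sparse }u.\tag{B.11}$$

Let $S=N_{\rm D}$. Define $\alpha^o$, supported on $S$, by $\alpha_S^o=\alpha_S+J_{SS}^{-1}U_S(\epsilon)$. The vector $\zeta^o=U(\epsilon)-J(\alpha^o-\alpha)$ vanishes on $S$.

Each coordinate of $\alpha^o-\alpha$ and of $\zeta^o$ has the form $u^\top U(\epsilon)$, where $u$ is deterministic, $(s_{\rm D}+1)$-sparse and of bounded norm. Its mean is zero. Moreover, $\|\Pi Zu\|\le C\sqrt n$ and $\|\Pi Zu\|_\infty\le n^{1/6}$. Lemma B.1(iii), summed over the windows, gives $\|u^\top U(\epsilon)\|_{L^q}\le C\sqrt{q/n}$. Taking $q=\max(2,\log p_{\rm D})$, we obtain, with probability at least $1-\gamma/2$,

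$$\|\alpha^o-\alpha\|_\infty+\|\zeta^o\|_\infty\le C_\gamma\sqrt{\log(2p_{\rm D})/n}.\tag{B.12}$$

*Step 3: the iteration.* Let $E_i=\|a^i-\alpha^o\|$. Suppose that $\sqrt KE_i\le n^{-\iota/4}$, as is true for $i=0$. By Lemma B.4 and (B.12),

$$a^i+\kappa U(\hat\epsilon(a^i,b^i))=\alpha^o+(\kappa\zeta^o+R_1)+\{(\mathrm{Id}-\kappa J)(a^i-\alpha^o)+R_2\},$$

where

$$\|R_1\|_\infty\le\ell_n^C(K/n+\rho/\sqrt n),\qquad\|R_2\|_\infty\le\ell_n^C(E_i+\sqrt{K/n})E_i.$$

Call the two bracketed terms $\zeta$ and $\pi$. Since $\sqrt K\|R_2\|_\infty=o(1)E_i$, (B.11) gives $\|\pi\|_{(2K)}\le(1-2c_1)E_i$. Fix $\delta\le c_1/6$. Under the condition in (a), $\|\zeta\|_\infty\le\delta\lambda_{\rm D}$, and (A.1) yields

$$E_{i+1}\le(1-c_1)E_i+2\lambda_{\rm D}\sqrt{s_{\rm D}}.$$

The induction continues because $\lambda_{\rm D}K\le n^{-\iota}$. Together with (B.12), this proves (a).

Under the conditions in (b), we also have $\|\zeta_S\|\le\sqrt{s_{\rm D}}\|R_1\|_\infty\le\delta\lambda_{\rm D}$, because $\ell_n^CK^{3/2}/n=o(n^{-1/2})$. Furthermore, $\min_{j\in S}|\alpha_j^o|\ge\lambda_{\rm D}/\delta$. By (A.2), $E_{i+1}\le(1-c_1)E_i+2\delta\lambda_{\rm D}$. The final error is therefore less than $\lambda_{\rm D}$, which proves (b).

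*Step 4: the lower bound.* Let $\circ$ denote the Hadamard product of matrices. Since $(\Gamma\circ\Gamma^{-1})\mathbf 1=\mathbf 1$,

$$\mathrm{KL}(P_\alpha,P_0)=\tfrac12(\sigma-\mathbf 1)^\top(\Gamma\circ\Gamma^{-1})(\sigma-\mathbf 1)+\sum_t(\sigma_t-1-\log\sigma_t).$$

Schur's inequality gives $\|\Gamma\circ\Gamma^{-1}\|\le\Gamma_{11}\|\Gamma^{-1}\|\le C$. Hence the divergence is at most $C\|Z\alpha\|^2$ when $\|Z\alpha\|_\infty\le1$. Apply Birgé's lemma to zero and the coordinate vectors multiplied by $c\sqrt{\log(2p_{\rm D})/n}$. □

**Proof of Corollary 1.** For $N_{\rm L}$, apply Theorem 2 with $m=K$ and $\sqrt{\mathcal R_1}\ll\lambda\ll\beta_{\min}$. For $N_{\rm D}$, obtain $\tilde\beta$ from Algorithm 1 with $\lambda=0$ and $m\asymp s_{\rm L}$. By Theorem 2, we may take $\rho=(s_{\rm L}\mathcal R_{s_{\rm L}})^{1/2}\log n$. Then $K_{\rm D}(\rho+n^{d-1/2})\le n^{-\iota}$ for large $n$, and $\ell_n^C\rho\sqrt{s_{\rm D}}\to0$. Apply Theorem 3(b) with $\sqrt{\log(2p_{\rm D})/n}\ll\lambda_{\rm D}\ll\min(\alpha_{\min},n^{-1/3})$. □
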